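\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\far}{A_{\mathrm{far}}}
\newcommand{\sep}{E_{\mathrm{sep}}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Separation, Common Parts and Minimum Energy in the Planar Gaussian Multiple Access Channel with Feedback and Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total energy needed to collect correlated discrete sources without loss over the Gaussian multiple access channel with feedback and correlated sources (MACFCS). The $T$ nodes are evenly spread over a square, the gains are positive with path loss exponent $\eta$, and bandwidth is unrestricted. For $\eta>4$, Slepian--Wolf coding followed by routing is optimal within a constant factor for every source distribution. For $2<\eta<4$, we obtain three results. First, we determine the minimum energy, within a factor $O(\log^2T)$, for all sources made of independent common parts. Second, the worst-case loss from separating source and channel coding is an explicit power of $T$, up to logarithms. Third, two source distributions can agree in all their joint entropies while their minimum energies differ by a power of $T$. In this range, therefore, no condition stated in terms of source entropies can be tight, even up to a subpolynomial factor.
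\end{abstract}

\section{Introduction}

In the MACFCS, sensors with correlated data overhear one another while they transmit to one destination. Ong and Motani~\cite{om} compared joint and separate source-channel coding on this channel with three nodes. They found numerically that the better choice depends on the node positions and on the correlation. Their sufficient conditions involve the sources only through entropies, whether or not the sources have a common part. For large networks and arbitrary codes, we ask how much energy correlation can save, when separation suffices, and whether entropies can give the answer.

The multiple access channel with common parts was solved by Slepian and Wolf~\cite{swmac} and by Han~\cite{han}. Cover \emph{et al.}~\cite{ces} showed that separation can fail. On networks of orthogonal links it does not fail~\cite{bs}, and the optimal cost is a sum of conditional entropies weighted by distances~\cite{cbv,latz}. Orthogonal links, however, exclude coherent combining. Liu and Ulukus~\cite{lu} proved order optimality of separation for lossy reconstruction of certain Gaussian processes in dense networks, over a range of powers.

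For independent messages in the plane, Xie and Kumar~\cite{xk04,xk06} showed that energy per bit grows at least linearly with distance when $\eta>5$, and need not do so when $\eta<3$ (their $\delta$ is $\eta/2$). Niesen and Diggavi~\cite{nd} approximated the capacity of the diamond network. Their converse predicts a coherent signal from the relays on the destination side of a cut, and we use this idea. We also use multistage amplify-forward beamforming, which appears in~\cite{hl}, the reverse hypercontractivity method of~\cite{lvv,lo}, and the idea behind the dependence balance bound~\cite{hw}.

\subsection{Channel Model}

Nodes $1,\dots,T-1$ observe $k$ independent copies of a finite-valued vector $S=(S_1,\dots,S_{T-1})$, with node $i$ seeing $S_i^k$. Node $T$ is the destination. It has no source and does not transmit. At times $t=1,\dots,n$, the vector of channel outputs is
\[
Y_t=\bH X_t+Z_t,\qquad \bH=(h_{ji}),
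\]
where the noises are independent standard Gaussians and $X_{it}$ is a function of $(S_i^k,Y_i^{t-1})$. Node $i$ spends energy $E_i=\frac1k\sum_t\E X_{it}^2$ per source symbol, and $E=\sum_iE_i$.

The \emph{minimum energy} $E^*$ is the infimum of the values of $E$ at which the destination can recover $S^k$ with vanishing error probability as $k\to\infty$, with $n$ unrestricted. The \emph{separation energy} $\sep$ is the infimum of $E^*$ over independent sources whose entropies lie in the Slepian--Wolf region~\cite{sw} of $S$. Separation may thus use any cooperative channel code.

We may assume that the inputs of a code are bounded. Indeed, clipping them at level $y$ alters the transmission only on an event of probability $o(y^{-2})$, so it changes the error probability and the energy arbitrarily little. Logarithms are natural.

\subsection{The Planar Gaussian MACFCS}

As in~\cite{om}, we take $h_{ji}=d_{ij}^{-\eta/2}$ and $h_{ii}=0$, where $d_{ij}$ is the distance between nodes $i$ and $j$. We assume $\eta>2$. The nodes are \emph{evenly spread}: they lie in a square of side $\ell$, all distances are at least $1$, and every point of the square is within $r_0\ge1$ of a node. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\eta$ and $r_0$, and never on the sources or their alphabets. We take $T$ larger than such a constant. Note that $\ell\asymp\sqrt T$.

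Let $d_i=d_{iT}$, and number the nodes so that $d_1\le d_2\le\cdots\le d_{T-1}$. The set $\far=\{i:d_i\ge\ell/4\}$ has $\asymp T$ nodes. Define
\[
\gamma=\min\Big\{1,\frac{\eta(\eta-2)}{\eta+2}\Big\},\qquad
\gamma_0=\frac{(\eta-2)^2}{\eta},\qquad
\gamma_1=\min\Big\{\frac{\eta-2}2,\frac{2(\eta-2)^2}{2\eta-1}\Big\}.
\]
For $2<\eta<4$, we have $\gamma_0<\gamma_1<\gamma$. For a nonempty set $A$ of source nodes, define
\[
d(A)=\min_{i\in A}d_i,\qquad g(A)=\sum_{i\in A}d_i^{-\eta},\qquad
e(A)=\min\big\{d(A)^{\gamma},\;g(A)^{-(\eta-2)/\eta}\big\}.
\]
Then $g(A)\lesssim1$ and $1\lesssim e(A)\lesssim\ell$.

Section~\ref{sec:ach} delivers data shared by $A$ at energy $O(e(A))$ per nat. Section~\ref{sec:conv} develops the converse tools. Section~\ref{sec:common} treats sources with common parts, and Section~\ref{sec:arb} treats separation and entropy conditions for general sources. Section~\ref{sec:num} compares the exponents.

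\section{Cooperative Transmission and Reception}\label{sec:ach}

The two terms of $e(A)$ come from two strategies. In the first, only the nearest holder of the data uses it, so the correlation is discarded. In the second, all holders transmit coherently. In both, the nodes around the destination can act as a receive array.

\begin{thm}\label{thm:ach}
In the planar Gaussian MACFCS, a message known to all nodes of $A$ can be reliably delivered with energy $O(e(A))$ per nat.
\end{thm}

\emph{Proof of Theorem~\ref{thm:ach}:} All steps use separate time slots. A link with amplitude gain $h$ costs $O(h^{-2})$ per nat. Routing in hops of length $O(r_0)$ therefore costs $O(d(A))$.

For $1\le\rho\lesssim\ell$, there are $\asymp\rho^2$ source nodes within $\rho$ of any source node. If they know the message and send one codeword coherently, all nodes within $2\rho$ can decode it at cost $O(\rho^{\eta-2})$. Summing over dyadic radii, one node can inform all nodes within $\rho$ at cost $O(\rho^{\eta-2})$.

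Next we show that, for $1\le\rho\lesssim\ell$, an informed set $A$ can reach the destination at cost
\begin{equation}\label{eq:hop}
O\big(\rho^{\eta-2}+\rho^{-2}\Gamma^{-1}\big),\qquad \Gamma=\sum_{i\in A}(d_i+\rho)^{-\eta}.
\end{equation}
Let $\rho_m=4^m$, $A_0=\{T\}$, and $A_m=\{j:r_0\rho_m\le d_j\le2r_0\rho_m\}$ for $m\ge1$. Let $M$ be the largest $m\ge1$ with $r_0\rho_m\le\min\{\rho,\ell/4\}$, or $0$ if there is none. Then $\rho_M\asymp\rho$. For $1\le m\le M$, we have $|A_m|\asymp\rho_m^2$, and all distances from $A_m$ to $A_{m-1}$ are $\asymp\rho_m$. Put $\nu_m=\rho_m^\eta/\rho_M^{\eta-2}$.

Let $X$ be a code symbol of unit power. Node $i\in A$ sends $(d_i+\rho)^{-\eta/2}X/(\rho\Gamma)$, at total energy $\rho^{-2}\Gamma^{-1}$. After scaling, each node of $A_M$ holds $X$ plus its own receiver noise, of variance $O(\nu_M)$. A node of $A\cap A_M$ uses $X$ itself.

For $m=M,\dots,1$, each node of $A_m$ sends its value multiplied by $(\rho_m^{\eta-4}/\nu_{m-1})^{1/2}$. Each node of $A_{m-1}$ scales its output so that $X$ has coefficient one. It then holds a convex combination of the values in $A_m$, with weights $O(\rho_m^{-2})$, plus fresh noise of variance $O(\nu_{m-1})$.

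The fresh noises in $A_m$ are independent of one another and of the older noise. Averaging them adds $O(\nu_m/\rho_m^2)$ to the largest variance of the older noise. These increments sum to $O(1)$, so the destination sees $X$ in Gaussian noise of bounded variance. Step $m$ costs
\[
O\big(\rho_m^{\eta-2}(1+\nu_m)/\nu_{m-1}\big)=O\big(\rho_m^{\eta-2}+\rho_M^{\eta-2}\rho_m^{-2}\big).
\]
Summing over $m$ proves \eqref{eq:hop}.

Taking $\rho=\max\{1,g(A)^{-1/\eta}\}\le d(A)$ in \eqref{eq:hop} gives cost $O(g(A)^{-(\eta-2)/\eta})$. Alternatively, let the nearest node of $A$ first inform all nodes within $\rho=d(A)^{\eta/(\eta+2)}$ of itself. For that set $\Gamma\gtrsim\rho^2d(A)^{-\eta}$, and the total cost is $O(d(A)^{\eta(\eta-2)/(\eta+2)})$. \done

Write $H_r=H(S\mid S_i:d_i\le r)$. Applying Theorem~\ref{thm:ach} to single nodes at a corner of the Slepian--Wolf region gives, for all sources,
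\begin{equation}\label{eq:sw}
\max\{E^*,\sep\}\lesssim\sum_id_i^\gamma H(S_i|S_1,\dots,S_{i-1})=\int_0^\infty H_r\,d(r^\gamma).
\end{equation}
The cut around the destination and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:triv}
H(S)\le\tfrac12E^*\sum_id_i^{-\eta}\lesssim E^*.
\end{equation}

\section{Necessary Conditions}\label{sec:conv}

\subsection{A Bound for Arbitrary Gains}

The cut-set bound lets the nodes on the destination side pool their outputs for free. We need a bound that charges for this. Partition the nodes into sets $\cF$, $\cR$ and $\cU$, with $T\in\cU$. The outputs of $\cR$ will be revealed, as in a cut. The outputs of $\cU$ stay private, and the transmissions of $\cU$ are revealed in noise at a fractional charge. Below, $x$ ranges over input vectors, and $\beta x_\cU=(\beta_ix_i)_{i\in\cU}$.

\begin{thm}\label{thm:conv}
Let $\bH$ be any real gain matrix. Suppose that numbers $\beta_i$, matrices $\Psi,P,M$ and vectors $w_j$ satisfy $\|P\|^2\le\frac12$, $\theta_j:=2|w_j|^2\le\frac12$, and
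\[
(\bH x)_j=(\Psi x_\cR)_j+(P\beta x_\cU)_j+\langle w_j,(\beta x_\cU,Mx)\rangle\qquad\text{for all $x$ and all }j\in\cU.
\]
For $j\in\cR$, put $m_j(x)=(\bH x-\Psi x_\cR)_j$. Let $G_t=MX_t+W_t$, where $W_t$ is independent standard Gaussian noise. Then every sequence of codes with vanishing error probability satisfies
\[
\frac k2H(S_\cF|S_{\cR\cup\cU})\le I(X^n;G^n)+\sum_t\E\Big[\frac12\sum_{j\in\cR}m_j(X_t)^2+\sum_{j\in\cU}\theta_j\beta_j^2X_{jt}^2\Big]+o(k).
\]
The $o(k)$ term depends only on $k$, the error probability and the source alphabet.
\end{thm}

We use Borell's reverse hypercontractive inequality~\cite{borell} (see also \cite[Lemma~2]{lo}). For independent standard Gaussians $W$ and $Z$, a function $f\ge0$ and $0\le\theta<1$, it states that
\begin{equation}\label{eq:borell}
(1-\theta)\,\E_W\log\E_Zf\big(\sqrt\theta\,W+\sqrt{1-\theta}\,Z\big)\ge\log\E f(Z)^{1-\theta}.
\end{equation}
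Liu and \"Ozg\"ur~\cite{lo} apply it to the whole received block of a single relay. We apply it to one symbol at a time, which allows feedback among all the nodes.

\medskip
\emph{Proof of Theorem~\ref{thm:conv}:} \emph{Step 1: a public record.} Write the noise at $\cU$ as $PZ'_t+Z^c_t+N_t/\sqrt2$. Here $Z'_t$ and $N_t$ are standard Gaussian vectors, $Z^c_t$ has covariance $\frac12I-PP^{\mathsf T}$, and the three are independent. With a further independent standard noise $\tilde Z_t$, define
\begin{align*}
B_t&=\beta X_{\cU,t}+Z'_t,& \tilde Y_{jt}&=m_j(X_t)+Z_{jt}&&(j\in\cR),\\
\tilde B_t&=\beta X_{\cU,t}+\tilde Z_t,& V_{jt}&=\sqrt2\,\langle w_j,(\beta X_{\cU,t},MX_t)\rangle+N_{jt}&&(j\in\cU).
\end{align*}
Let $\hat S$ be the destination's estimate of $S_\cF^k$, and set
\[
O=(B^n,\tilde B^n,\tilde Y^n,G^n,\hat S),\qquad\Sigma=(S^k_{\cR\cup\cU},(Z^c_t)_{t\le n}),\qquad\Xi=(S_\cF^k,Z_\cF^n).
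\]
The inputs and outputs of $\cR$ are causal functions of $\Sigma$ and $\tilde Y$. For $j\in\cU$,
\[
Y_{jt}=(\Psi X_{\cR,t})_j+(PB_t)_j+Z^c_{jt}+V_{jt}/\sqrt2 .
\]
Hence $X_{jt}$ is a function of $(\Sigma,B^{t-1},\tilde Y^{t-1},V_j^{t-1})$. The whole vector $X_t$ is a function of $(\Sigma,\Xi,N^{t-1},B^{t-1},\tilde Y^{t-1})$. The variables $\tilde B$ and $G$ never affect the network.

Given $\Sigma$, let $\omega$ be the law under which the five parts of $O$ are independent, $B,\tilde B,\tilde Y$ are white standard Gaussian, $G^n$ has its true marginal law, and $\hat S$ has its true conditional law $p(\cdot|\Sigma)$. Given $(\Sigma,\Xi,N^n)$, the true density of $O$ with respect to $\omega$ is $\Lambda=\Lambda_0\prod_{j\in\cU}\Lambda_j$, where
\begin{align*}
\Lambda_0&=\frac{p(G^n|X^n)}{p(G^n)}\prod_t\prod_{j\in\cR}\exp\big\{m_j(X_t)\tilde Y_{jt}-\tfrac12m_j(X_t)^2\big\},\\
\Lambda_j&=\prod_t\exp\big\{\beta_jX_{jt}(B_{jt}+\tilde B_{jt})-\beta_j^2X_{jt}^2\big\}\qquad(j\ne T),\\
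\Lambda_T&=1\{\text{the decoder outputs }\hat S\}/p(\hat S|\Sigma).
\end{align*}
Their expected logarithms are, respectively,
\begin{equation}\label{eq:logs}
I(X^n;G^n)+\tfrac12\sum_t\sum_{j\in\cR}\E\, m_j(X_t)^2,\qquad \beta_j^2\sum_t\E X_{jt}^2,\qquad H(\hat S|\Sigma).
\end{equation}
In particular, $I(\Xi,N^n;O|\Sigma)\le\E\log\Lambda<\infty$.

\emph{Step 2: simulated nodes.} Regard $\Lambda_j$ as a function of $(\Sigma,O,V_j^n)$. Let $Q_j$ be its average over a fresh standard Gaussian sequence $Z''_j$, after each $V_{jt}$ is replaced by
\begin{equation}\label{eq:sim}
\sqrt2\,\langle w_j,(\tilde B_t,G_t)\rangle+\sqrt{1-\theta_j}\,Z''_{jt}.
\end{equation}
Any product of distinct $Q_j$'s integrates to one under $\omega$. To see this, fix $G^n$ and $Z''$, sum over $\hat S$, and then integrate $(B_t,\tilde B_t,\tilde Y_t)$ for $t=n,\dots,1$. Each step gives one, because the simulated $X_{jt}$ depends only on earlier entries.

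It follows that $Q=\prod_j((1-\theta_j)Q_j+\theta_j)$ is a density for $O$ given $\Sigma$. By concavity, $\log Q\ge\sum_j(1-\theta_j)\log Q_j$. Therefore
\begin{equation}\label{eq:main}
I(\Xi,N^n;O|\Sigma)\le\E\log\frac\Lambda Q\le\E\log\Lambda_0+\sum_j\theta_j\E\log\Lambda_j+\sum_j(1-\theta_j)\E\log\frac{\Lambda_j}{Q_j}.
\end{equation}

\emph{Step 3: one symbol at a time.} Fix $j$. Define $q_t$ like $Q_j$, but make the replacement \eqref{eq:sim} only at times after $t$. Then $q_n=\Lambda_j$ and $q_0=Q_j$. Let
\[
\mathcal G_t=\big(\Sigma,\Xi,N^{t-1},B^n,\tilde Y^n,\hat S,(\tilde B_\tau,G_\tau)_{\tau>t}\big).
\]
The factors of $\Lambda_j$ with time index at most $t$ are the same in $q_t$ and $q_{t-1}$. Let $f(z)$ be the average of the remaining factors (the decoder factor, if $j=T$) when $V_j^{t-1}$ is real, $V_{jt}$ has noise $z$ in place of $N_{jt}$, and later entries are simulated. The function $f$ is determined by $\mathcal G_t$, and
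\[
\frac{q_t}{q_{t-1}}=\frac{f(N_{jt})}{\E_Zf(\sqrt{\theta_j}\,W+\sqrt{1-\theta_j}\,Z)},\qquad\sqrt{\theta_j}\,W=\sqrt2\,\langle w_j,(\tilde Z_t,W_t)\rangle .
\]
Here $W$ is a standard Gaussian independent of $\mathcal G_t$. Given $\mathcal G_t$, apply \eqref{eq:borell} and then the Donsker--Varadhan inequality
\[
\log\E_Zf(Z)^{1-\theta_j}\ge(1-\theta_j)\E[\log f(N_{jt})|\mathcal G_t]-D(P_{N_{jt}|\mathcal G_t}\|P_Z).
\]
Taking expectations gives $(1-\theta_j)\E\log(q_t/q_{t-1})\le I(N_{jt};\mathcal G_t)$. As the inputs are bounded, each $\log q_t$ has an integrable upper bound, so backward induction on $t$ shows that these expectations are finite.

The variables $N_{jt}$ are independent of one another and of $(\Sigma,\Xi)$. Hence the last sum in \eqref{eq:main} is at most
\[
\sum_t\sum_jI(N_{jt};\mathcal G_t)\le\sum_tI(N_t;\Sigma,\Xi,N^{t-1},O)=I(N^n;O|\Sigma,\Xi).
\]
Subtracting this from \eqref{eq:main} leaves $I(\Xi;O|\Sigma)\le\E\log\Lambda_0+\sum_j\theta_j\E\log\Lambda_j$. By Fano's inequality, the left side is at least $kH(S_\cF|S_{\cR\cup\cU})-o(k)$, and $H(\hat S|\Sigma)\le kH(S_\cF|S_{\cR\cup\cU})+o(k)$. Now use \eqref{eq:logs} and $\theta_T\le\frac12$. \done

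From here on, we fix a sequence of codes with vanishing error probability. We omit the $o(k)$ term, which is uniform over all choices made below.

\subsection{Combining with the Planar Geometry}

Cut the network along a circle of radius $r\ge1$ around the destination. Put
\[
\cD=\{j:d_j\le r\},\qquad\delta_i=1+|d_i-r|,\qquad\bar\delta_i=\min\{\delta_i,r\},\qquad a_*=\frac{2\eta}{\eta+2}\in(1,2).
\]
Fix $0<\lambda<1$ with $\lambda\le\eta/2-1$, and $0<a\le a_*$. These parameters will be chosen as functions of $\eta$. A disc of radius $s\gtrsim1$ holds $O(s^2)$ nodes, of which $O(sy)$ have $\delta_j\le y$. Dyadic summation gives, for $s\gtrsim1$ and fixed $b>1$,
\begin{align}
\sum_{j:d_{ij}\le s}h_{ji}&\lesssim s^{1-\lambda},&\sum_{j:d_{ij}>s}h_{ji}^2&\lesssim s^{-2\lambda},\label{eq:c1}\\
\sum_{j:d_{ij}\le s}\delta_j^{-b}&\lesssim s,&\sum_{j:d_{ij}>s}\delta_j^{-b}h_{ji}^2&\lesssim s^{1-\eta}.\label{eq:c2}
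\end{align}

The first lemma handles all links inside the circle.

\begin{lem}\label{lem:in}
Let $\cR$ be a set of source nodes. For $j\in\cR$, let $m_j(x)$ differ from $(\bH x)_j$ by a linear function of $x_\cR$. For $j\in\cD$, suppose that $\sum_{i\notin\cD}h_{ji}x_i$ differs from $\langle u_j,Mx\rangle$ by a linear function of $x_\cR$, where $|u_j|^2\lesssim\delta_j^{-a}$. Then, for a constant $K$ and $G_t=\sqrt KMX_t+W_t$,
\[
kH(S|S_{\cD\cup\cR})\lesssim I(X^n;G^n)+\sum_t\sum_{j\in\cR}\E\,m_j(X_t)^2+k\sum_{j\in\cD}\delta_j^{-a\lambda}E_j .
\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:in}:} Take $\cU=\cD\setminus\cR$, $s_i=\delta_i^{a/2}/2\le\delta_i/2$ and $\beta_i^2=K\delta_i^{a(1-\lambda)}$. For $i,j\in\cU$, set
\[
P_{ji}=\frac{h_{ji}}{\beta_i}1\{d_{ij}\le s_i\},\qquad w_j=\Big(\Big(\frac{h_{ji}}{\beta_i}1\{d_{ij}>s_i\}\Big)_{i\in\cU},\ \frac{u_j}{\sqrt K}\Big).
\]
If $d_{ij}\le s_i$, then $\delta_i\asymp\delta_j$. By \eqref{eq:c1}, all row and column sums of $P$ are $O(K^{-1/2})$, and so is $\|P\|$.

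In $K|w_j|^2$, the nodes with $\delta_i\ge\delta_j/2$ contribute $O(s_j^{-2\lambda}\delta_j^{-a(1-\lambda)})=O(\delta_j^{-a})$. The other nodes satisfy $d_{ij}>\delta_j/2$ and $\delta_i^{-a(1-\lambda)}\le\delta_j^{a_*-a(1-\lambda)}\delta_i^{-a_*}$. By \eqref{eq:c2}, they contribute $O(\delta_j^{-a+a_*+a\lambda+1-\eta})$. This is $O(\delta_j^{-a})$, since $a_*+a\lambda\le a_*\eta/2\le\eta-1$.

Thus $\theta_j\lesssim\delta_j^{-a}/K$ and $\theta_j\beta_j^2\lesssim\delta_j^{-a\lambda}$. For large $K$, Theorem~\ref{thm:conv} applies with $\sqrt KM$ in place of $M$. \done

The second lemma factors the links that cross the circle.

\begin{lem}\label{lem:fac}
There are vectors with $h_{ji}=\langle u_j,v_i\rangle$ and $|u_j|^2\lesssim\delta_j^{-a}$ for $j\in\cD$ and $i\notin\cD$. They can be chosen to satisfy either one of
\[
\text{\rm(a)}\quad|\langle v_i,v_{i'}\rangle|\lesssim(\delta_i+d_{ii'})^{a-\eta}\ \text{ for all }i,i',\qquad\qquad\text{\rm(b)}\quad|v_i|^2\lesssim\bar\delta_i^{\,a}\delta_i^{-\eta}\ \text{ for all }i.
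\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:fac}:} Give the discs with center $z$ and radius $\rho$ the measure $c\rho^{-\eta/2-3}dz\,d\rho$. By invariance and scaling, $c$ can be chosen so that the discs containing two points at distance $d$ have measure exactly $d^{-\eta/2}$. In the $L^2$ space of this measure, put
\[
u_j=\rho^{\eta/4-a/2}\,1\{j\in\text{disc},\ \rho\ge\delta_j/4\},\qquad v_i=\rho^{a/2-\eta/4}\,1\{i\in\text{disc},\ \rho\ge\delta_i/4\}.
\]
Across the circle, $d_{ij}\ge\max\{\delta_i,\delta_j\}/2$, so $\langle u_j,v_i\rangle=h_{ji}$. Integrating over $z$ and then $\rho$ gives $|u_j|^2\lesssim\delta_j^{-a}$ and (a). There are finitely many vectors, so we may take them finite-dimensional.

For (b), keep this construction for the nodes with $d_i<2r$, where $\bar\delta_i\asymp\delta_i$. For $d_i\ge2r$, view the positions as complex numbers $z_i$, with the destination at $0$. Let $c_m\ge0$ be the Taylor coefficients of $(1-z)^{-\eta/4}$. Then
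\[
h_{ji}=d_i^{-\eta/2}\sum_{m,l\ge0}c_mc_l2^{-m-l}\,(z_j/r)^m(\bar z_j/r)^l\,(2r/z_i)^m(2r/\bar z_i)^l .
\]
The weights $c_mc_l2^{-m-l}$ sum to $2^{\eta/2}$, and the other factors in the sum have modulus at most one. Taking real parts and rescaling gives vectors with squared norms $O(r^{-a})$ and $O(r^ad_i^{-\eta})$. Here $\delta_j\le2r$ and $r\le\delta_i\le d_i$. The direct sum of the two constructions proves (b). \done

We now bound the coherent signals by predicting them from a random sample of nodes. The sample must thin out with distance, because every sampled node gives away its source.

\begin{lem}\label{lem:samp}
Let $1\le a\le a_*$, $b>1$ and $\zeta=\min\{a\lambda,b\lambda,\eta-a-b\}>0$. Place each source node $i$ in $\cR$ independently with probability $p_i=\frac12\bar\delta_i^{\,\eta-b}\delta_i^{-\eta}$. Then, for every source distribution,
\[
\E_\cR\, H(S|S_{\cD\cup\cR})\lesssim\sum_i\bar\delta_i^{-\zeta}E_i .
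\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:samp}:} Put $\sigma_i=1-1\{i\in\cR\}/p_i$. These variables are independent, with mean zero and variance at most $1/p_i$. Also $x_i-\sigma_ix_i$ is a linear function of $x_\cR$. Let $t_i=\min\{p_i^{-1/2},\delta_i/2\}$. Apply Lemma~\ref{lem:in} with the vectors of Lemma~\ref{lem:fac}(b) and
\[
Mx=\sum_{i\notin\cD}\sigma_ix_iv_i,\qquad m_j(x)=\sum_{i:d_{ij}\le t_i}h_{ji}x_i+\sum_{i:d_{ij}>t_i}h_{ji}\sigma_ix_i .
\]
We have $I(X^n;G^n)\le\frac K2\sum_t\E|MX_t|^2$ and $\E_\cR|Mx|^2\lesssim\sum_i\bar\delta_i^{\,a+b-\eta}x_i^2$. Since $m_j$ does not involve $\sigma_j$,
\[
\E_\cR\sum_{j\in\cR}m_j(x)^2\le\sum_jp_j\Big(\sum_{i:d_{ij}\le t_i}h_{ji}x_i\Big)^2+\sum_i\frac{x_i^2}{p_i}\sum_{j:d_{ij}>t_i}p_jh_{ji}^2 .
\]
When $d_{ij}\le\delta_i/2$, we have $p_i\asymp p_j$. By Cauchy--Schwarz and \eqref{eq:c1}, the first term is at most a constant times
\[
\sum_jp_j^{(1+\lambda)/2}\sum_{i:d_{ij}\le t_i}h_{ji}x_i^2\lesssim\sum_ip_i^\lambda x_i^2 .
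\]
In the second term, the range $t_i<d_{ij}\le\delta_i/2$ is empty unless $t_i=p_i^{-1/2}$. By \eqref{eq:c1}, it also contributes $O(p_i^\lambda x_i^2)$.

For the remaining range, note that $p_j\le\delta_j^{-b}$. Splitting at $d_j=2r$ gives $\sum_jp_j\lesssim r+r^{2-b}\lesssim r$. Together with \eqref{eq:c2}, this gives $\sum_{j:d_{ij}>\delta_i/2}p_jh_{ji}^2\lesssim\bar\delta_i\delta_i^{-\eta}$, a contribution of $O(\bar\delta_i^{\,1+b-\eta}x_i^2)$. Every coefficient of $x_i^2$ is thus $O(\bar\delta_i^{-\zeta})$. \done

\section{Sources with Common Parts}\label{sec:common}

Consider the $T$-node form of the correlation structure in~\cite{om}. There are independent variables $J_A$, one for each nonempty set $A$ of source nodes, and $S_i=(J_A:A\ni i)$. The entropies $H(J_A)$ are arbitrary and may be zero.

\begin{thm}\label{thm:common}
In the planar Gaussian MACFCS with $2<\eta<4$, all sources of this form satisfy
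\[
\frac1{\log^2T}\sum_AH(J_A)\,e(A)\;\lesssim\;E^*\;\lesssim\;\sum_AH(J_A)\,e(A).
\]
\end{thm}

Up to this factor, each common part should be sent on its own, either by its nearest holder or coherently by all its holders. The two numbers $d(A)$ and $g(A)$ decide which.

\medskip
\emph{Proof of Theorem~\ref{thm:common}:} The upper bound follows by compressing each $J_A$ and using Theorem~\ref{thm:ach}. For the lower bound, choose
\begin{equation}\label{eq:par}
\lambda=\eta/2-1,\qquad a=\gamma/\lambda=\min\{a_*,2/(\eta-2)\},\qquad b=\eta-\gamma-a .
\end{equation}
Then $1<a\le a_*\le b$, $\zeta=\gamma$ and $\eta-b=\gamma\eta/(\eta-2)$. For $1\le L\lesssim\ell$, let $r$ be uniform on $[L,2L]$. Averaging Lemma~\ref{lem:samp} over $r$ gives, for any sources,
\begin{equation}\label{eq:avg}
\E_{r,\cR}\,H(S|S_{\cD\cup\cR})\lesssim L^{-\gamma}E\log T .
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
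p_i\lesssim L^{\gamma\eta/(\eta-2)}d_i^{-\eta}\qquad\text{whenever }d_i\ge4L .
\end{equation}

Suppose that $e(A)\ge CL^\gamma$, where $C$ is a large constant. Then $d(A)\ge4L$, so $A$ misses $\cD$. By \eqref{eq:tail}, $A$ meets $\cR$ with probability $O(L^{\gamma\eta/(\eta-2)}g(A))=O(C^{-\eta/(\eta-2)})$, which is at most $\frac12$. Now $H(S|S_{\cD\cup\cR})$ is the sum of $H(J_A)$ over the sets that miss $\cD\cup\cR$. Hence
\[
L^\gamma\sum_{A:\,e(A)\ge CL^\gamma}H(J_A)\lesssim E\log T .
\]
Sum this over the $O(\log T)$ relevant values $L=1,2,4,\dots$. The sets with $e(A)<C$ are covered by \eqref{eq:triv}. \done

\section{Sources with Arbitrary Correlation}\label{sec:arb}

\subsection{Separate Source and Channel Coding}

When $\eta>4$, no joint source-channel code and no form of cooperation improves on Slepian--Wolf coding and routing by more than a constant factor.

\begin{thm}\label{thm:high}
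In the planar Gaussian MACFCS with $\eta>4$, every source distribution satisfies
\[
E^*\asymp\sep\asymp\sum_id_i\,H(S_i|S_1,\dots,S_{i-1}).
\]
\end{thm}

\emph{Proof of Theorem~\ref{thm:high}:} Here $\gamma=1$, and \eqref{eq:sw} gives the upper bounds. In Lemma~\ref{lem:samp}, take $b=2$, $1<a<\min\{a_*,\eta-3\}$ and $1/a<\lambda<1$. Then $\zeta>1$.

The expected number of sampled nodes beyond distance $Cr$ is $O(r^{\eta-2}(Cr)^{2-\eta})$, which is at most $\frac12$ for a large constant $C$. Therefore $H_{Cr}\lesssim\sum_i\bar\delta_i^{-\zeta}E_i$. Since $\bar\delta_i^{-\zeta}\le\delta_i^{-\zeta}+r^{-\zeta}$, integration over $r\ge1$ gives $\int_C^\infty H_r\,dr\lesssim E$. With \eqref{eq:triv}, we get $\int_0^\infty H_r\,dr\lesssim E^*$.

Any Slepian--Wolf rates satisfy $\sum_{i:d_i>r}R_i\ge H_r$. The bound just proved, applied to independent sources with these entropies, gives the lower bound on $\sep$. \done

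When $\eta<4$, the loss from separation can be polynomial.

\begin{thm}\label{thm:price}
In the planar Gaussian MACFCS with $2<\eta<4$,
\[
\frac{T^{(\gamma-\gamma_0)/2}}{\log^2T}\;\lesssim\;\sup\frac{\sep}{E^*}\;\lesssim\;T^{(\gamma-\gamma_0)/2}\log T,
\]
where the supremum is over all source distributions with $H(S)>0$.
\end{thm}

\emph{Proof of Theorem~\ref{thm:price}:} Use the parameters \eqref{eq:par}. By \eqref{eq:tail}, the expected number of sampled nodes beyond distance $CL^{\gamma/\gamma_0}$ is $O(C^{2-\eta})$, which is at most $\frac12$ for large $C$. Then \eqref{eq:avg} and \eqref{eq:triv} give $H_y\lesssim y^{-\gamma_0}E^*\log T$ for all $y>0$. Insert this in \eqref{eq:sw}, noting that $H_y=0$ for $y\ge2\ell$. This proves the upper bound.

For the lower bound, let the only source be one variable $J$ shared by $\far$. Since $g(\far)\asymp\ell^{2-\eta}$, Theorem~\ref{thm:ach} gives $E^*\lesssim\ell^{\gamma_0}H(J)$. The Slepian--Wolf rates in $\far$ sum to at least $H(J)$. Theorem~\ref{thm:common} for independent sources then gives $\sep\gtrsim\ell^\gamma H(J)/\log^2T$. \done

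\subsection{Sources with Equal Entropies}

Sources can be highly redundant and still be pairwise independent. Lemma~\ref{lem:samp} is then weak, because a few sampled nodes may reveal everything. We use a different argument for such sources. Two nodes can align their inputs only through what they have received, and the energy they receive is limited.

\begin{thm}\label{thm:pair}
In the planar Gaussian MACFCS with $2<\eta<4$, let the sources be pairwise independent, and constant outside $\far$. Then
\[
E^*\gtrsim\ell^{\gamma_1}H(S)/\log T .
\]
\end{thm}

\emph{Proof of Theorem~\ref{thm:pair}:} Take $\lambda=\eta/2-1$ and $a=\min\{1,8\lambda/(4\lambda+3)\}$. Then
\begin{equation}\label{eq:a}
a\lambda=\gamma_1<1,\qquad 3a/4-2\lambda\le-a\lambda,\qquad \chi:=1-\lambda+a/4\in(0,1).
\end{equation}
Let $r$ be uniform on $[\ell/10,\ell/5]$, so that $H(S|S_\cD)=H(S)$. Write $\mathbf X_i\in\mathbb R^n$ for the input sequence of node $i$. Apply Lemma~\ref{lem:in} with $\cR=\emptyset$ and the vectors of Lemma~\ref{lem:fac}(a). This gives
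\begin{equation}\label{eq:p0}
kH(S)\lesssim I(X^n;G^n)+k\sum_i\delta_i^{-a\lambda}E_i,\qquad G^n=\sqrt K\sum_{i\notin\cD}v_i\otimes\mathbf X_i+W^n .
\end{equation}

\emph{Step 1: dependence between two inputs.} Let $\tilde E_i=\frac1k\sum_t\E(\bH X_t)_i^2$ be the received energy. By \eqref{eq:c1}, $\|\bH\|\lesssim\ell^{1-\lambda}$, so $\sum_i\tilde E_i\lesssim\ell^{2-2\lambda}E$. For $i\ne j$, compare the law of $(S_i^k,Y_i^n,S_j^k,Y_j^n)$ with the product law in which both outputs are pure noise. Mutual information is at most the divergence from any product law. Pairwise independence, the chain rule and convexity of divergence give
\begin{equation}\label{eq:dep}
I(\mathbf X_i;\mathbf X_j)\le I(S_i^k,Y_i^n;S_j^k,Y_j^n)\le\tfrac k2(\tilde E_i+\tilde E_j).
\end{equation}

\emph{Step 2: from information to inner products.} Let $\mathbf O_i=\delta_i^{\chi}\mathbf X_i+\mathbf N_i$, with new independent standard Gaussian vectors $\mathbf N_i$. Put $\hat{\mathbf X}_i=\E[\mathbf X_i|\mathbf O_i]$ and
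\[
\mathbf e_i=\mathbf X_i-\hat{\mathbf X}_i=\delta_i^{-\chi}\big(\E[\mathbf N_i|\mathbf O_i]-\mathbf N_i\big).
\]
Both $\E|\hat{\mathbf X}_i|^2$ and $\E|\mathbf e_i|^2$ are at most $kE_i$. By the Cauchy--Schwarz and Jensen inequalities, $\E\exp\langle y,\mathbf e_i\rangle\le\exp(2\delta_i^{-2\chi}|y|^2)$ for every fixed $y$. For $i\ne j$ and real $\mu$, the Donsker--Varadhan inequality therefore gives
\[
\mu\,\E\langle\mathbf e_i,\mathbf e_j\rangle-2\mu^2\delta_i^{-2\chi}\,\E|\mathbf e_j|^2\le I(\mathbf e_i;\mathbf e_j)\le I(\mathbf X_i;\mathbf X_j).
\]
Optimizing over $\mu$ and using \eqref{eq:dep}, we obtain
\begin{equation}\label{eq:ip}
|\E\langle\mathbf e_i,\mathbf e_j\rangle|\le2k\,\delta_i^{-\chi}\sqrt{(\tilde E_i+\tilde E_j)E_j}.
\end{equation}

\emph{Step 3: sampling the estimates.} For $i\notin\cD$, reveal $\mathbf O_i$ independently with probability $\pi_i=\delta_i^{a/4-2}$, and let $\xi_i$ indicate this event. On average, the revealed vectors carry at most $\frac k2\sum_i\pi_i\delta_i^{2\chi}E_i$ nats about $X^n$. Given them, $G^n$ carries at most
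\[
\frac K2\,\E\Big|\sum_{i\notin\cD}v_i\otimes\Big(\mathbf X_i-\frac{\xi_i}{\pi_i}\hat{\mathbf X}_i\Big)\Big|^2\lesssim\E\Big|\sum_{i\notin\cD}v_i\otimes\mathbf e_i\Big|^2+k\sum_{i\notin\cD}\frac{|v_i|^2}{\pi_i}E_i
\]
further nats. Both $\pi_i\delta_i^{2\chi}$ and $|v_i|^2/\pi_i$ are $O(\delta_i^{3a/4-2\lambda})$, which is $O(\delta_i^{-a\lambda})$ by \eqref{eq:a}. Expand the remaining square, and use Lemma~\ref{lem:fac}(a) and \eqref{eq:ip}. Then \eqref{eq:p0} becomes
\[
H(S)\lesssim\sum_i\delta_i^{-a\lambda}E_i+\sum_{i\ne j}\delta_i^{-\chi}(\delta_i+d_{ij})^{a-\eta}\sqrt{(\tilde E_i+\tilde E_j)E_j}.
\]

\emph{Step 4: averaging over $r$.} The first sum averages to $O(\ell^{-a\lambda}E)$. Since $\chi<1$ and $\eta-a>1$,
\[
\E_r\big[\delta_i^{-\chi}(\delta_i+d_{ij})^{a-\eta}\big]\lesssim\ell^{-1}d_{ij}^{\,1-\chi+a-\eta}=\ell^{-1}d_{ij}^{\,3a/4-\lambda-2}\le\ell^{-1}d_{ij}^{\,\lambda(1-a)-2}.
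\]
The last kernel is symmetric, with row sums $O(\ell^{\lambda(1-a)-1}\log T)$. By Cauchy--Schwarz, the second sum averages to at most a constant times
\[
\ell^{\lambda(1-a)-1}\log T\,\Big(E\sum_i\tilde E_i\Big)^{1/2}\lesssim\ell^{-a\lambda}E\log T .
\]
As $a\lambda=\gamma_1$, the theorem follows. \done

We now compare common parts with a Reed--Solomon source that has the same entropies.

\begin{thm}\label{thm:ent}
In the planar Gaussian MACFCS with $2<\eta<4$, there are two finite-alphabet source distributions $S$ and $S'$ such that $H(S_A)=H(S'_A)$ for every set $A$ of source nodes, and
\[
\frac{E^*(S')}{E^*(S)}\gtrsim\frac{T^{(\gamma_1-\gamma_0)/2}}{\log T}.
\]
\end{thm}

Any rule that estimates $E^*$ from the channel and the joint entropies must therefore be off by a power of $T$ for one of these sources. Theorem~\ref{thm:high} shows that this cannot happen for $\eta>4$.

\medskip
\emph{Proof of Theorem~\ref{thm:ent}:} Let $N=|\far|$, and let $q\ge N$ be prime. Both distributions are constant outside $\far$.

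For $S$, take one common part $J_A$, uniform on $\mathbb F_q$, for each nonempty $A\subseteq\far$. Any $j$ nodes of $\far$ then have joint entropy $(2^N-2^{N-j})\log q$. Sets with $|A|\ge N/4$ have $e(A)\lesssim\ell^{\gamma_0}$. The other sets form a fraction at most $e^{-N/8}$ of all subsets and have $e(A)\lesssim\ell$. Hence $E^*(S)\lesssim\ell^{\gamma_0}2^N\log q$.

For $S'$, assign distinct points of $\mathbb F_q$ to the nodes of $\far$. For $m=1,\dots,N$, draw $n_m$ independent uniform polynomials of degree less than $m$, where $n_m=2^{N-m-1}$ for $m<N$ and $n_N=1$. Each node observes the values of all the polynomials at its own point. Since $\sum_{m\ge l}n_m=2^{N-l}$, any $j$ nodes have joint entropy
\[
\sum_mn_m\min\{j,m\}\log q=\sum_{l=1}^j2^{N-l}\log q=(2^N-2^{N-j})\log q .
\]
All joint entropies of $S$ and $S'$ therefore agree.

The layer $m=2$ of $S'$ is pairwise independent and has total entropy $2^{N-2}\log q$. Given a code for $S'$, Markov's inequality lets us fix the other layers at values for which the energy and the error probability are at most tripled. This yields a code for the layer $m=2$ alone. Theorem~\ref{thm:pair} now gives $E^*(S')\gtrsim\ell^{\gamma_1}2^N\log q/\log T$. \done

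\section{Numerical Comparison}\label{sec:num}

The table lists the exponent of $\ell$ in the energy per nat, for sources located in $\far$. The first and last rows are exact up to logarithmic factors. The middle row is only a lower bound when $\eta<4$.

\begin{center}
\begin{tabular}{l|ccccc}
$\eta$&$2.5$&$3$&$3.5$&$3.8$&$>4$\\\hline
one common part held by all of $\far$&0.100&0.333&0.643&0.853&1\\
pairwise independent sources (at least)&0.125&0.400&0.750&0.900&1\\
separation, for any sources&0.278&0.600&0.955&1&1
\end{tabular}
\end{center}

At $\eta=3$, for example, the worst-case loss from separation is $T^{2/15}$, and sources with equal entropies can differ in energy by $T^{1/30}$, both up to logarithms.

All the lower bounds on energy hold for every ratio $n/k$. This includes $n=k$, the setting of~\cite{om}, where $E$ is the total power. The strategies of Section~\ref{sec:ach} use $O(\log T)$ channel uses per nat, or $O(\sqrt T)$ for routing, and we do not claim matching upper bounds at a fixed bandwidth or under individual power constraints. The alphabets in Theorem~\ref{thm:ent} grow with $T$. We have not treated $\eta=4$. For $2<\eta<4$, the minimum energy of a general source remains undetermined, and Theorem~\ref{thm:ent} shows that a formula for it must use more than the joint entropies.

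\end{document}
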